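# When Can a Reward Model Be Cognitively Faithful? Additivity and Its Limits on Independent Discrete Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Cousins et al. (2025) propose aligning AI systems to *two-stage* models of pairwise choice, which edit each feature and then aggregate the edits. Their derivation assumes that feature changes compose, and it needs a richness axiom that no finite domain satisfies. We show that the two-stage structure follows from much less. Our options have independent discrete features whose levels have probability at least α, and our constants depend on α but not on the number of features.

Suppose a decision-maker approximately ignores the features that two options share, and is approximately driven by *some* reward function under *some* monotone noise rule. We prove that the reward can be taken additive given a bounded set of context features, with polynomial loss in the error. If no feature is influential, the unconditional two-stage model follows, including its link function.

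We then study heuristics that use only the direction of each feature difference, with at least three levels per feature. No reward model beats the error of the best lexicographic rule by more than a constant factor. If no feature is influential, every reward model faces an explicit error floor, which tallying attains asymptotically. For three equally likely levels, the floor is 10.8%.

## 1 Introduction

Preference-based alignment summarizes a person's comparisons by a scalar reward. People, however, make comparisons by thresholding features, discarding what the options have in common, and counting the reasons on each side (Kahneman & Tversky, 1979; Gigerenzer & Goldstein, 1996). A basic question is when such a process can be summarized by a reward, and what that reward must look like.

Cousins et al. (2025) approach this question axiomatically. From complementarity, weak transitivity, codomain span and compositionality, they derive the factor model

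$$H(x,y)=\sigma\Big(\sum_i h_i(x_i)-h_i(y_i)\Big)$$

for the probability of choosing $x$ over $y$. A weaker compositionality axiom gives a conditional version, in which the editing rules $h_i$ depend on a set $\omega$ of context features.

Three gaps remain. Codomain span fails on every finite domain, including their kidney allocation task. Compositionality is close to assuming the additive structure that one hopes to explain. Finally, heuristics such as tallying violate their transitivity axiom, so they close by asking how far the axiomatic idealization lies from the actual process.

We address these gaps for independent discrete features, measuring error on random comparisons.

**Additivity need not be assumed.** We replace compositionality by one editing operation, *isolation*: the common value of a tied feature is ignored. Theorem 3.2 shows that if any reward model fits such a person closely, then a conditionally additive one does too. The context has bounded size, the hypotheses need only hold approximately, and the bounds are polynomial and free of the number of features.

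**The cost of idealization can be determined.** For heuristics that see only which option is better on each feature, with at least three levels per feature, Theorem 4.2 determines the error of the best reward model up to a constant factor. It is the error of the best take-the-best rule. When no feature is influential, Theorem 4.3 gives a sharp lower bound on that error, regardless of model capacity or the amount of data.

## 2 Related Work

On connected domains with at least three essential features, a continuous order that ignores shared features is additive (Debreu, 1960). Algebraic versions replace connectedness by solvability (Krantz et al., 1971), and Narens (1974) studies approximation by finite structures. On finite domains the implication fails (Kraft et al., 1959), and exact additivity requires cancellation conditions of unbounded order (Scott, 1964; Fishburn, 1997). Theorem 3.2 uses only the first of these conditions, and only on average.

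Chambers & Echenique (2025) show that approximate axioms give approximate representations for risk, uncertainty and time, using worst-case violations on rich domains. Stability and testing theorems for halfspaces (Matulef et al., 2010; Mossel & Neeman, 2015) are close in spirit, but concern a single Boolean threshold rather than an unknown ranking with unknown noise.

Fishburn (1975) showed that exactly transitive ordinal rules are lexicographic. Quantitative Arrow theorems (Kalai, 2002; Mossel, 2012; Keller, 2012) treat strict input rankings, where a single dictator suffices. Alekseev & Filmus (2025) prove a general qualitative stability theorem that also covers some larger alphabets, without a linear rate. Theorem 4.2 allows ties and recovers the whole lexicographic hierarchy at a linear rate. Theorem 4.3 uses the methods of Majority is Stablest (Mossel et al., 2010; Mossel, 2010), which bounds the frequency of three-cycles. We bound instead the distance to every ranking.

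Within alignment, Ge et al. (2024) place axioms on the reward-learning rule, and Flanigan & Si (2026) study priorities that local comparisons cannot express. Our question concerns the response function itself.

## 3 Two-Stage Models from Isolation

### 3.1 Decision-Makers and Reward Models

Options lie in a finite product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. They are drawn independently from a product distribution $\mu$ with $\mu_i(a)\ge\alpha>0$ for every level $a\in\mathcal X_i$. All norms refer to $\mu$. We write $x^{i\to a}$ for $x$ with feature $i$ set to $a$.

A *response function* is a map $H:\mathcal X^2\to[0,1]$ with $H(x,y)+H(y,x)=1$. The *influence* of feature $i$ is $\mathrm{Inf}_i(H)=\mathbb E\,\mathrm{Var}_{x_i,y_i}H$.

A *reward* is any function $R:\mathcal X\to\mathbb R$. Its error is the probability that it mispredicts a response, with ties broken by a fair coin:

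$$\mathrm{err}(R)=\tfrac12-\mathbb E\big[(H(x,y)-\tfrac12)\,\mathrm{sgn}(R(x)-R(y))\big].$$

No predictor does better than the Bayes error $\frac12-\mathbb E|H-\frac12|$.

An *aggregation rule* is a map $F:\mathbb R^2\to[0,1]$ that is nondecreasing in its first argument and satisfies $F(p,q)+F(q,p)=1$.

### 3.2 Axiomatic Characterization

**Definition 3.1 (Axioms).**

1. **Isolation:** $H(x^{i\to a},y^{i\to a})$ does not depend on $a$, for all $i,x,y$.
2. **Scalability:** $H(x,y)=F(R(x),R(y))$ for some reward $R$ and aggregation rule $F$.

An axiom holds *up to $\delta$* if $H$ is within $\delta$ in $L^1$ of a response function that satisfies it.

Isolation holds for every process that compares options feature by feature and treats all ties on a feature alike, whatever dominance test follows. Scalability is a form of strong stochastic transitivity (Tversky & Russo, 1969). It covers deterministic, Bradley–Terry and Thurstone choice with arbitrary rewards.

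**Theorem 3.2 (Emergent Factoring).** *There is $C=C(\alpha)$ such that the following holds for all $d$ and $\varepsilon\in(0,\frac12]$. Suppose $H$ satisfies isolation and scalability, each up to $\varepsilon^C$.*

1. **Conditional Model.** *There are a context $\omega\subseteq[d]$ with $|\omega|\le\varepsilon^{-C}$, a reward*
$$u(x)=u_0(x_\omega)+\sum_{i\notin\omega}h_i(x_i;x_\omega),$$
*and an aggregation rule $F$ with $\mathbb E|H(x,y)-F(u(x),u(y))|\le\varepsilon$. In particular, $\mathrm{err}(u)$ is within $2\varepsilon$ of the Bayes error.*

2. **Unconditional Model.** *If also $\mathrm{Inf}_i(H)\le\varepsilon^C$ for all $i$, then there are editing rules $h_i$ and a nondecreasing $\sigma:\mathbb R\to[0,1]$, with $\sigma(t)+\sigma(-t)=1$, such that*
$$\mathbb E\,\Big|H(x,y)-\sigma\Big(\sum_i h_i(x_i)-h_i(y_i)\Big)\Big|\le\varepsilon .$$

Every unconditional factor model satisfies both axioms, so item 2 characterizes closeness to that model among decision-makers with small influences. The context in item 1 cannot be removed: the order of Kraft et al. (1959) on five binary features satisfies both axioms exactly and has no additive representation.

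The proof studies the win rate $b(x)=\mathbb E_yH(x,y)$. Isolation expresses the discrete gradient of $b$ through the row $H(x,\cdot)$, and scalability makes this row nearly a function of $b(x)$. The result is an approximate differential equation $\nabla b\approx v(b)$. Rescaling $b$ to have unit gradient makes it nearly extremal in the Poincaré inequality, and the extremizers are additive.

## 4 Reward Models for Ordinal Heuristics

We now ask which heuristics admit an accurate reward. In this section, each $\mathcal X_i$ is totally ordered and has **at least three levels**. The restriction matters, because a weighted tally of binary features is already additive.

**Definition 4.1 (Ordinal Heuristics).** The *cue pattern* of a comparison is $\kappa(x,y)=(\mathrm{sgn}(x_i-y_i))_{i\le d}$. An *ordinal heuristic* is a response function that depends only on $\kappa$. *Tallying* is $H=\frac12(1+\mathrm{sgn}\sum_i\kappa_i)$. A *take-the-best reward* ranks options lexicographically, for some ordering of the features and some preferred direction on each.

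**Theorem 4.2 (Take-the-Best Is Optimal up to a Constant).** *There is $C=C(\alpha)$ such that, for every $d$, every ordinal heuristic and every reward $R$, some take-the-best reward $R^*$ has $\mathrm{err}(R^*)\le C\,\mathrm{err}(R)$.*

Thus an ordinal heuristic can be predicted almost perfectly by a reward only if it is almost lexicographic.

At the other extreme are heuristics that spread their attention over many features. Define

$$\rho_i^2=\frac{2\big(1-\sum_a\mu_i(a)^3\big)}{3\big(1-\sum_a\mu_i(a)^2\big)},\qquad \rho=\max_i\rho_i<1 .$$

**Theorem 4.3 (The Price of a Scalar Reward).**

1. **Error Floor.** *For every $\varepsilon>0$ there is $\tau=\tau(\varepsilon,\alpha)>0$ such that, for every ordinal heuristic with all influences at most $\tau$, every reward satisfies*
$$\mathrm{err}(R)\ge\frac{\arccos\rho}{\pi}-\varepsilon .$$

2. **Sharpness.** *Fix one level distribution for all features and let $d\to\infty$. The influences of tallying tend to zero, and the rank-sum reward $R(x)=\sum_i\mathbb E_{y_i}\mathrm{sgn}(x_i-y_i)$ has error tending to $\arccos(\rho)/\pi$.*

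With $m$ equally likely levels, $\rho^2=2(m+1)/(3m)$. The floor is about 10.8% for $m=3$ and 14.8% for $m=5$, and it tends to 19.6% as $m$ grows. For tallying, no reward improves asymptotically on the additive rank-sum. The remaining error is not response noise, since the Bayes error of tallying tends to zero.

## 5 Discussion, Limitations, and Future Work

For people who ignore shared features, the main commitment in two-stage modeling is the use of a scalar reward. Once that commitment is sufficiently accurate, conditional additivity costs little more. For ordinal heuristics with three or more levels per feature, a scalar reward is highly accurate only near take-the-best.

Our results assume independent features with no rare levels. The constants are large and unoptimized. In particular, Theorem 3.2 says nothing useful about a study with four or five features, where the context may contain all of them. Item 1 gives a monotone aggregation rule, and we obtain a link of the form $\sigma(u(x)-u(y))$ only under the influence condition of item 2. The theorems also concern choices, and do not identify the mental operations behind them.

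Correlated features are the most important extension. We also do not know whether the loss in Theorem 3.2 can be made linear.

## A Proof Compendium

Throughout, $C,c>0$ depend only on $\alpha$ and may change from line to line. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for pointwise Euclidean norms. We use five published results.

- **Log-Sobolev inequality** (Diaconis & Saloff-Coste, 1996). On our product spaces, $\mathrm{Ent}(g^2)\le C\sum_i\mathbb E\,\mathrm{Var}_{x_i}g$.
- **Berry–Esseen bound** (Bentkus, 2005). Let $Z_i\in\mathbb R^3$ be independent and centered, and let their sum have identity covariance. The sum's probability of lying in any convex set is within $C\sum_i\mathbb E|Z_i|^3$ of the Gaussian probability.
- **Invariance principle** (Mossel et al., 2010). Fix $t<1$. Let $Q$ be multilinear in independent orthonormal ensembles on spaces with atoms of mass at least $\alpha^2$. Suppose its squared coefficients in degrees $\ge n$ sum to at most $t^{2n}$ for every $n$, and its influences are at most $\tau$. For 1-Lipschitz $\Phi$, replacing the ensembles by independent standard Gaussians changes $\mathbb E\Phi(Q)$ by $o(1)$ as $\tau\to0$, uniformly in $d$ and $Q$.
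- **Borell's theorem** (1985). Let $N_r$ be the Gaussian noise operator with correlation $r\in(0,1)$. Among $[-1,1]$-valued functions $q$ with a given mean, $\|N_rq\|_1$ is maximized by a $\pm1$-valued halfspace.
- **Reverse hypercontractivity** (Mossel et al., 2013). Suppose independent pairs $(Z_i,Z_i')$ have joint laws at least $\theta$ times the products of their marginals. Then $\mathbb E[g(Z)g'(Z')]\ge(\mathbb Eg\,\mathbb Eg')^{1/p}$ for $[0,1]$-valued $g,g'$, where $p=1-\sqrt{1-\theta}$. This follows from their Corollary 1.11 and the reverse Hölder inequality, since each transition kernel factors through resampling with probability $\theta$.

### A.1 A Criterion for Additivity

Let $E_i$ average over $x_i$, and put $\Delta_i=I-E_i$. Let $V_i$ be the mean-zero subspace of $L^2(\mu_i)$. We identify $V=\bigoplus_iV_i$ with the mean-zero additive functions, and write $\Pi$ for the orthogonal projection onto $V$.

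For $G$ with values in a Euclidean space $\mathcal Z$, let $\nabla_iG(x)\in V_i\otimes\mathcal Z$ be the function $a\mapsto\Delta_iG(x^{i\to a})$. It does not depend on $x_i$. Put $\nabla G=(\nabla_iG)_i$.

For $M:\mathcal X\to V_i\otimes\mathcal Z$, let $[M]$ denote the function $x\mapsto M(x)(x_i)$. Then $\|[M]\|\le\alpha^{-1/2}\|M\|$. If $M$ does not depend on $x_i$, then $\|[M]\|=\|M\|$ and $E_i[M]=0$. Note that $[\nabla_iG]=\Delta_iG$.

The next lemma uses a discrete form of the divergence isometry of Malliavin calculus (Nualart, 2006).

**Lemma A.1.** *Let $U:\mathcal X\to\mathbb R$, and let $A=(A_i)$, where $A_i:\mathcal X\to V_i$ does not depend on $x_i$. Then*

$$\|U-\mathbb EU-\Pi U\|^2\le\|\nabla U-A\|^2+\mathbb E\langle\nabla A,(\nabla A)^{\top}\rangle .$$

*Proof.* Put $Y_i=[A_i]$ and $Y=\sum_iY_i$. Since $\Delta_iY_i=Y_i$, for $i\ne j$ we have

$$\mathbb EY_iY_j=\mathbb E[\Delta_jY_i\,\Delta_iY_j]=\mathbb E\langle\nabla_jA_i,(\nabla_iA_j)^\top\rangle .$$

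Also $\nabla_iA_i=0$. Hence $\mathbb EY^2=\|A\|^2+\mathbb E\langle\nabla A,(\nabla A)^\top\rangle$. Moreover, $\mathbb EY=0$ and $\mathbb E[UY]=\mathbb E\langle\nabla U,A\rangle$. Expanding $\|U-\mathbb EU-Y\|^2\ge0$ gives

$$\|\nabla U\|^2-\mathrm{Var}\,U\le\|\nabla U-A\|^2+\mathbb E\langle\nabla A,(\nabla A)^\top\rangle .$$

If $U_k$ is the degree-$k$ part of the Hoeffding decomposition, the left side equals $\sum_{k\ge2}(k-1)\|U_k\|^2$. This is at least $\sum_{k\ge2}\|U_k\|^2$. ∎

### A.2 Proof of Theorem 3.2

Let $\zeta$ be small in terms of $\alpha$, and put $\eta=\zeta^{10}$ and $\tau=\eta^{20}$. We assume that $H$ satisfies isolation exactly and that $\|H-H_0\|_1\le\tau$ for a scalable $H_0$. For item 2, we also assume that all influences are at most $\tau$. We prove both items with error $\zeta^c$ and $|\omega|\le1/\tau$.

This suffices. Take $\zeta$ to be a large power of $\varepsilon$, and replace the original $H$ by a nearby function satisfying isolation. An $L^1$ change of size $\delta$ moves each $\sqrt{\mathrm{Inf}_i}$ by at most $\sqrt\delta$.

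**Step 1: The gradient of the win rate.** Put $b(x)=\mathbb E_yH(x,y)$ and $W(x)=\Pi H(\cdot,x)\in V$. Define $b_0,W_0$ from $H_0$ in the same way. Then $|W|,|W_0|\le\frac12$, and both $\|W-W_0\|^2$ and $\|b-b_0\|^2$ are at most $\tau$.

By complementarity, $b-[W_i]$ is the function $x\mapsto\mathbb E_y[H(x,y)\mid y_i=x_i]$. By isolation, this does not depend on $x_i$. Therefore

$$\Delta_ib=\Delta_i[W_i].\tag{1}$$

The rows of $H_0$ are pointwise ordered, so

$$\|H_0(\cdot,x)-H_0(\cdot,x')\|_1=|b_0(x)-b_0(x')|.\tag{2}$$

By Hoeffding's inequality, each unit vector $w\in V$ satisfies $\Pr(|w(y)|>T)\le2e^{-\alpha T^2/2}$. If $|g|\le1$ and $\|g\|_1=t$, then $\mathbb E[gw]\le Tt+\mathbb E(|w(y)|-T)_+$. Optimizing $T$ gives $|\Pi g|\le Ct\sqrt{\log(e/t)}$. With (2), this yields

$$|W_0(x)-W_0(x')|\le L\max\{|b_0(x)-b_0(x')|,\eta\},\qquad L=C\sqrt{\log(1/\zeta)}\ge1 .$$

Choose a maximal $\eta$-separated subset of the range of $b_0$. Interpolate the corresponding values of $W_0$ linearly, extend by constants, and mollify at scale $\eta$. We obtain a smooth curve $v:\mathbb R\to V$ with

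$$|v|\le\tfrac12,\qquad|v'|\le L,\qquad|v''|\le CL/\eta,\qquad\|W-v(b)\|\le CL\eta .\tag{3}$$

**Step 2: The context and a chain rule.** Let $\omega=\{i:\|W_i\|^2>\tau\}$, so $|\omega|\le1/\tau$. From now on, indices range over $i\notin\omega$, and we delete the components in $\omega$ from $V,W,W_0,v$ and $\nabla$. This preserves (3).

We first show that

$$\max_i\|\Delta_ib\|^2\le C\tau,\qquad\sum_i\mathbb E(\Delta_ib)^4\le C\sqrt\tau .\tag{4}$$

The first bound is immediate from (1). Also by (1), the sum is at most $C\sum_i\mathbb E|W_i|^4\le C\,\mathbb E\max_i|W_i|^2$.

Partition $\mathcal X$ into at most $n=\lceil\tau^{-1/2}\rceil$ cells on which $b_0$ varies by at most $1/n$. Let $\bar W$ be the average of $W$ over each cell. By (2), $W_0$ varies by at most $n^{-1/2}$ on a cell, so $\|W-\bar W\|\le\sqrt\tau+n^{-1/2}$. On each cell $B$, we have $\mu(B)|\bar W_i|^2\le\|W_i\|^2\le\tau$ for every $i$. Thus $\mathbb E\max_i|\bar W_i|^2\le n\tau$, and (4) follows.

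Next, let $\varphi=(\varphi_i)$ be a smooth curve in an orthogonal sum of Euclidean spaces. Cauchy–Schwarz gives $|\varphi_i(p)-\varphi_i(q)|^2\le|p-q|\int_0^1|\varphi_i'|^2$ for $p,q\in[0,1]$. Apply this to the values of $b$ before and after resampling $x_i$, and use (4). We get

$$\sum_i\|\Delta_i\varphi_i(b)\|^2\le C\sqrt\tau\,\eta^{-6}=C\eta^4\qquad\text{if }|\varphi'|\le\eta^{-3}.\tag{5}$$

We now claim that every smooth Euclidean-valued $\varphi$ satisfies

$$\|\nabla\varphi(b)-v(b)\otimes\varphi'(b)\|\le\zeta^7\qquad\text{if }|\varphi'|\le\zeta^{-2}\text{ and }|\varphi''|\le\eta^{-2}.\tag{6}$$

Put $M_i=v_i(b)\otimes\varphi'(b)$, and measure errors in the norm $(\sum_i\|\cdot\|^2)^{1/2}$. Then

$$[\nabla_i\varphi(b)]\approx\varphi'(b)\Delta_ib=\varphi'(b)\Delta_i[W_i]\approx\varphi'(b)[E_iv_i(b)]\approx[M_i]\approx[E_iM_i].$$

The first error is at most $C\eta^{-2}\tau^{1/4}$, by Taylor's theorem and (4). The second is at most $CL\eta\zeta^{-2}$, by (3), (5) and the fact that $\Delta_i$ fixes $[E_iv_i(b)]$. The last two are at most $C\eta^2\zeta^{-2}$, by (5) applied to $v$ and to $v\otimes\varphi'$.

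Neither $\nabla_i\varphi(b)$ nor $E_iM_i$ depends on $x_i$, so removing the brackets at the two ends preserves the error. Replacing $E_iM_i$ by $M_i$ using (5) proves (6).

**Step 3: Rescaling to unit gradient.** Define

$$s=\sqrt{|v|^2+\zeta^2},\qquad\xi=v/s,\qquad\Psi(p)=\int_0^p\frac{dq}{s(q)} .$$

Then $\zeta\le s\le1$, $|s'|\le L$ and $|\xi'|\le2L/s$. The inverse $\Psi^{-1}:\mathbb R\to\mathbb R$ is increasing and 1-Lipschitz. Since $|\xi|^2=1-\zeta^2/s^2$, we have

$$\langle v,\xi'\rangle=\tfrac s2\,(|\xi|^2)'=\zeta^2s'/s^2 .\tag{7}$$

Put $U=\Psi(b)$, $\Lambda=\log s(b)$ and $A_i=E_i\xi_i(b)$. We claim that each of the fields

$$D_1=\nabla b-v(b),\qquad D_2=\nabla U-A,$$

$$D_3=\nabla\Lambda-s'(b)\xi(b),\qquad D_4=\nabla A-v(b)\otimes\xi'(b)$$

has norm at most $C\zeta^7$.

By (3), the identity map, $\Psi$, $\log s$ and $\xi$ all meet the conditions of (6). This handles $D_1$ and $D_3$. It also handles $D_2$, because $\|A-\xi(b)\|\le C\eta^2$ by (5).

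For $D_4$, note that $\nabla_jA_i=E_i\nabla_j\xi_i(b)$ when $j\ne i$. When $j=i$, the two sides differ by $\nabla_i\xi_i(b)$, and these terms have total norm at most $C\eta^2$ by (5). Now apply (6) to $\xi$, using that each $E_i$ is a contraction. Finally, remove $E_i$ by applying (5) to $\varphi_i=v\otimes\xi_i'$. This proves the claim.

Call a value of $x_\omega$ *good* if all four fields have conditional $L^2$ norm at most $\zeta$. By Markov's inequality, the other values have total probability at most $\zeta$.

Fix a good context, and write $\mathbb E_*$ for the conditional expectation. Pointwise, $|v\otimes\xi'|\le2L$ and $\langle v\otimes\xi',(v\otimes\xi')^\top\rangle=\langle v,\xi'\rangle^2$. Let $\tilde u$ be the projection of $U$ onto the additive functions within this context. Lemma A.1 and (7) give

$$\mathbb E_*(U-\tilde u)^2\le L^2\,\mathbb E_*(\zeta/s(b))^4+CL\zeta .\tag{8}$$

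The Poincaré inequality and the bound on $D_1$ give

$$\mathrm{Var}_*\,b\le2\,\mathbb E_*s(b)^2+2\zeta^2 .\tag{9}$$

**Step 4: One of these two bounds is small.** Let $|\lambda|\le1$. Changing $x_i$ changes $\Lambda$ by at most $2\alpha^{-1/2}|\nabla_i\Lambda|$. The log-Sobolev inequality for $e^{\lambda\Lambda/2}$ and the mean value theorem therefore give

$$\mathrm{Ent}_*(e^{\lambda\Lambda})\le C\lambda^2\,\mathbb E_*\big[e^{\lambda\Lambda}|\nabla\Lambda|^2\big]\le CL^2\lambda^2\,\mathbb E_*e^{\lambda\Lambda}.$$

The second inequality uses $|\nabla\Lambda|^2\le2L^2+2|D_3|^2$, the bound $\mathbb E_*|D_3|^2\le\zeta^2$, and the pointwise bound $e^{\lambda\Lambda}\le\zeta^{-1}\mathbb E_*e^{\lambda\Lambda}$.

We integrate as in Herbst's argument. The derivative of $\lambda^{-1}\log\mathbb E_*e^{\lambda\Lambda}$ is at most $CL^2$ on $[-1,1]$. Hence, for $0<\lambda\le1$,

$$\mathbb E_*s(b)^\lambda\cdot\mathbb E_*(\zeta/s(b))^\lambda\le\zeta^\lambda e^{CL^2\lambda^2}\le\zeta^{\lambda-C\lambda^2}.$$

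Fix $\lambda=\lambda(\alpha)$ so small that the right side is at most $\zeta^{\lambda/2}$. Then one of the two factors is at most $\zeta^{\lambda/4}$.

If the second factor is small, put $u=\tilde u$ in this context and use (8). Otherwise, put $u=\Psi(\mathbb E_*b)$ and use (9). Use the latter definition in the contexts that are not good as well. The reward $u$ has the form required in item 1. Since $\Psi^{-1}$ is 1-Lipschitz,

$$\|b_0-\Psi^{-1}(u)\|_1\le\theta^2,\qquad\text{where }\theta=\zeta^c\text{ and }c\le1 .\tag{10}$$

**Step 5: The aggregation rule.** Partition $\mathbb R$ into intervals of length $\theta$. By (10) and averaging over shifts of the grid, we may assume that $b_0(x)$ and $\Psi^{-1}(u(x))$ lie in different intervals with probability at most $\theta$.

For intervals $I,J$ that meet the range of $b_0$, put

$$F_0(I,J)=\mathbb E[H_0(x,y)\mid b_0(x)\in I,\ b_0(y)\in J].$$

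This function is complementary and nondecreasing in $I$. By (2), averaging over rows and then over columns changes $H_0$ by at most $2\theta$ in $L^1$.

Choose a nondecreasing map $j$ from $\mathbb R$ to these intervals, with $\Psi^{-1}(t)\in j(t)$ whenever this is possible. Then $F(t,t')=F_0(j(t),j(t'))$ is an aggregation rule, and

$$\mathbb E|H(x,y)-F(u(x),u(y))|\le\tau+4\theta\le5\theta .\tag{11}$$

The reward $u$ attains the Bayes error for the response function $F(u(x),u(y))$. Both $\mathrm{err}(u)$ and the Bayes error are 1-Lipschitz in $H$ for the $L^1$ norm. This proves item 1.

**Step 6: The link function.** We now show item 2. Since $\|W_i\|^2\le\mathrm{Inf}_i(H)\le\tau$, the context is empty. Thus $u$ is a constant plus $w$, where $w=0$ or $w=\Pi U$.

If $|w|\le\zeta$, we may replace $w$ by zero in (10), adjusting $c$. Then $\sigma\equiv\frac12$ works. Otherwise, $|w_i|\le\|\Delta_iU\|\le C\sqrt\tau/\zeta$ by (4). After an affine change in the arguments of $F$, we may assume that $u=w$, $|w|=1$ and $\max_i|w_i|\le C\sqrt\tau/\zeta^2$.

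Obtain $(x',y')$ from $(x,y)$ by redrawing the common value of each tied feature, with probabilities proportional to $\mu_i(a)^2$. This preserves the law of the pair, and by isolation it preserves $H$. Put

$$Z_\pm=\frac{w(x)\pm w(y)}{\sqrt2},\qquad Z_+'=\frac{w(x')+w(y')}{\sqrt2},\qquad g(t,z)=F\Big(\frac{z+t}{\sqrt2},\frac{z-t}{\sqrt2}\Big).$$

The redrawing does not change $Z_-$, so (11) gives

$$\mathbb E|g(Z_-,Z_+)-g(Z_-,Z_+')|\le10\theta .\tag{12}$$

The three variables have unit variance. Exchanging $x$ and $y$ shows that $Z_-$ is uncorrelated with the other two. The correlation $r$ of $Z_+$ and $Z_+'$ is nonnegative, because they are conditionally i.i.d. It satisfies

$$1-r=2\sum_i\min_m\sum_a\mu_i(a)^2(w_i(a)-m)^2\ge2\alpha .$$

The integrand in (12) is constant on each of $O(\theta^{-4})$ convex sets. By the Berry–Esseen bound, passing to Gaussians with the same covariance costs at most $C\theta^{-4}\sqrt\tau/\zeta^2\le\theta$.

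For the Gaussians, $Z_-$ is independent of $(Z_+,Z_+')$. The Hermite expansion in the second variable gives

$$2(1-r)\,\mathbb E\,\mathrm{Var}\big(g(Z_-,Z_+)\mid Z_-\big)\le\mathbb E\big(g(Z_-,Z_+)-g(Z_-,Z_+')\big)^2\le11\theta .$$

Define $\sigma(t)=\mathbb E\,g(t,Z)$ for a standard Gaussian $Z$. It is nondecreasing and satisfies $\sigma(t)+\sigma(-t)=1$. For the Gaussians, we have shown that $\mathbb E|g(Z_-,Z_+)-\sigma(Z_-)|\le C\sqrt\theta$.

Since $\sigma$ is monotone, each superlevel set of this integrand is a disjoint union of $O(\theta^{-2})$ convex sets. The Berry–Esseen bound therefore transfers the estimate back to the original variables. Together with (11), this proves item 2 with $h_i=w_i/\sqrt2$. ∎

### A.3 What a Reward Sees of an Ordinal Heuristic

Put $K=2H-1$ and $G_R(x,y)=\mathrm{sgn}(R(x)-R(y))$, so that $1-2\,\mathrm{err}(R)=\langle K,G_R\rangle$.

Let $J_i=\Delta_i^x\Delta_i^y$ be the projection onto the interaction of $x_i$ with $y_i$. Put $P_i=I-J_i$ and $P_S=\prod_{i\in S}P_i$. These are commuting orthogonal projections.

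**Lemma A.2.** *We have $1-\rho^2\ge2\alpha^3$. If $g$ is a function of $\kappa$, and $\bar g$ is its average over the features in $S$, then*

$$\|P_Sg\|^2\le\|\bar g\|^2+\rho^2\|g-\bar g\|^2 .$$

*Proof.* Fix $i$ and write $p_k=\sum_a\mu_i(a)^k$. Then

$$1-\rho_i^2=\frac{1-3p_2+2p_3}{3(1-p_2)}.$$

The numerator is the probability that three draws are distinct, which is at least $6\alpha^3$.

The mean-zero functions of $\kappa_i$ are spanned by $\kappa_i$ and $\mathbf 1\{\kappa_i=0\}-p_2$. The first is antisymmetric and the second is symmetric, so they are orthogonal, as are their images under $P_i$. On such functions, $P_ig=\mathbb E[g\mid x_i]+\mathbb E[g\mid y_i]$.

For three levels $a,a',a''$, sum $\mathrm{sgn}(a-a')\,\mathrm{sgn}(a-a'')$ over the three cyclic rotations. The result is 1 unless all three are equal, in which case it is 0. Hence $\|\mathbb E[\kappa_i\mid x_i]\|^2=(1-p_3)/3$, and $\|P_i\kappa_i\|=\rho_i\|\kappa_i\|$.

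For the centered tie indicator, the squared norm ratio is $2(p_3-p_2^2)/(p_2(1-p_2))$. This is at most $\rho_i^2$ exactly when $p_3(3+p_2)\le p_2+3p_2^2$. That inequality follows from $p_3\le p_2^{3/2}$ and $(1-\sqrt{p_2})^3\ge0$.

Thus $P_i$ fixes constants, preserves means, and contracts mean-zero functions of $\kappa_i$ by $\rho$. The lemma follows from the Hoeffding decomposition over $S$. ∎

The next lemma uses the smoothing technique of Mossel (2010).

**Lemma A.3.** *For each $\varepsilon>0$ there is $k=k(\varepsilon,\alpha)$ such that, for every ordinal heuristic and every reward $R$, some $\tilde G:\mathcal X^2\to[-1,1]$ satisfies*

$$|\langle K,G_R-\tilde G\rangle|\le\varepsilon,\qquad\sum_i\|J_i\tilde G\|\le k .$$

*Proof.* Greedily group the level sets of $R$ into consecutive blocks $B_1,\dots,B_n$, with $n\le4/\varepsilon+1$. Each block is either a single level set or has mass at most $\varepsilon/2$. The kernel

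$$G_1(x,y)=\sum_{j,l}\mathrm{sgn}(j-l)\,\mathbf 1_{B_j}(x)\mathbf 1_{B_l}(y)$$

is within $\varepsilon/2$ of $G_R$ in $L^1$.

Let $T$ resample each feature with probability $\theta$, and put $\tilde G=(T\otimes T)G_1$. For $|g|\le1$, we have $\sum_i\|\Delta_iTg\|^2\le\max_m m(1-\theta)^{2m}\le1/\theta$. Cauchy–Schwarz then gives $\sum_i\|J_i\tilde G\|\le n^2/\theta$.

A function of $x_i$ that is determined by $(y_i,\kappa_i)$ is constant. Indeed, taking $y_i$ lowest shows that it is constant off the lowest level, and taking $y_i$ highest shows that it is constant off the highest. These two sets overlap. By compactness, the maximal correlation between $x_i$ and $(y_i,\kappa_i)$ is at most some $\lambda=\lambda(\alpha)<1$.

Conditioning on $(y,\kappa)$ therefore contracts the degree-$m$ part of a function of $x$ by $\lambda^m$, and it preserves orthogonality between degrees. If $|g|,|g'|\le1$, then $K(x,y)g'(y)$ is a function of $(y,\kappa)$ bounded by 1. Consequently,

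$$|\langle K,(g-Tg)\otimes g'\rangle|\le\max_m\lambda^m\big(1-(1-\theta)^m\big)\le C\theta .$$

The same bound holds with $x$ and $y$ exchanged. Thus $|\langle K,G_1-\tilde G\rangle|\le Cn^2\theta$, and we choose $\theta$ to make this at most $\varepsilon/2$. ∎

### A.4 Proof of Theorem 4.2

Let $\ell(x,y)$ be the probability that $R$ mispredicts the response to $(x,y)$. Every directed triangle has an edge whose winner does not have strictly higher reward. Hence

$$H(x,z)H(z,y)H(y,x)\le2\big(\ell(x,z)+\ell(z,y)+\ell(y,x)\big).\tag{13}$$

For $S\subseteq[d]$ and $a,a'\in\mathcal X_S$, let $\beta(a,a')$ and $\ell(a,a')$ be the means of $H(y,x)$ and $\ell(x,y)$ given $x_S=a$ and $y_S=a'$. The losing probability $\beta(a,a')$ depends only on $\kappa(a,a')$. Put $\beta_0=\alpha^3/2$.

**Step 1: A reward cannot fit rare upsets.** We show that

$$\beta(a,a')\le\beta_0\quad\Longrightarrow\quad\beta(a,a')\le C\max\{\ell(\bar a,\bar a'):\kappa(\bar a,\bar a')=\kappa(a,a')\}.\tag{14}$$

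Since each feature has three levels, we can fix $x_S,z_S,y_S$ so that $(x,z)$, $(z,y)$ and $(x,y)$ all have the pattern $\kappa(a,a')$ on $S$. Let $B$ be the probability that the first option loses, as a function of the remaining cues. Its mean is $\beta=\beta(a,a')$. The conditional mean of the left side of (13) is

$$\mathbb E\big[B(x,y)(1-B(x,z))(1-B(z,y))\big]\ge\beta-2\beta^2-\mathrm{Var}\,\mathbb E[B\mid x]-\mathrm{Var}\,\mathbb E[B\mid y].$$

The two variances sum to the squared norm of the projection of $B-\beta$ onto functions of the form $g(x)+g'(y)$. Every $P_i$ fixes these functions, so Lemma A.2 bounds the sum by $\rho^2\,\mathrm{Var}\,B\le\rho^2\beta$. The display is thus at least $\beta(1-\rho^2-2\beta)\ge\alpha^3\beta$. Now (13) gives (14).

**Step 2: An accurate reward reveals a leading feature.** We show that there is $e_0(\alpha)>0$ with the following property. If $\mathrm{err}(R)\le e_0$, then for some feature and direction, the option that is better on that feature loses with probability at most $\beta_0$.

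Take $\tilde G$ from Lemma A.3, and let $\omega=\{i:\|J_i\tilde G\|>\varepsilon^2/k\}$. Then $|\omega|\le k^2/\varepsilon^2$, and

$$\|\tilde G-P_{\omega^c}\tilde G\|^2\le\sum_{i\notin\omega}\|J_i\tilde G\|^2\le\varepsilon^2 .$$

It follows that $1-2\,\mathrm{err}(R)\le\|P_{\omega^c}K\|+2\varepsilon$. With $\bar K=\mathbb E[K\mid\kappa_\omega]$, Lemma A.2 gives

$$(1-\rho^2)\big(1-\|\bar K\|^2\big)\le4\big(\mathrm{err}(R)+\varepsilon\big).$$

Fix $\varepsilon=\varepsilon(\alpha)$ small and require $e_0\le\varepsilon$, so that $\|\bar K\|\ge1-2\beta_0$. Now $|\omega|\le C$.

On $\mathcal X_\omega$, write $a\succ a'$ when $\beta(a,a')\le\beta_0$. This relation is asymmetric and depends only on the cue pattern. It is nonempty, because $\bar K=1-2\beta$ is antisymmetric. Since $\omega$ has bounded size, every $\ell(a,a')$ is at most $Ce_0$. By (14), $a\succ a'$ implies $\beta(a,a')\le Ce_0$.

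For sufficiently small $e_0$, we claim that

$$a\succ a'\quad\Longrightarrow\quad a\succ m\ \text{ or }\ m\succ a'\qquad\text{for every }m\in\mathcal X_\omega .\tag{15}$$

Suppose not, and condition on $(x_\omega,z_\omega,y_\omega)=(a,m,a')$. Both $H(z,x)$ and $H(y,z)$ have mean greater than $\beta_0$. For each remaining feature, all nine values of $(\kappa_i(x,z),\kappa_i(z,y))$ have probability at least $\alpha^3$. Reverse hypercontractivity gives $\mathbb E[H(z,x)H(y,z)]\ge c$. Thus

$$\mathbb E[H(x,y)H(y,z)H(z,x)]\ge c-Ce_0 .$$

By (13), the same quantity is at most $Ce_0$. This is a contradiction for small $e_0$, so (15) holds.

We finish with Arrow's decisive-set argument. Realize some pattern with $a\succ a'$ using extreme levels where the options differ, and the lowest level where they tie. Let $m$ take an intermediate level on every feature. By (15), some pattern without ties belongs to $\succ$. Orient the features so that this pattern is all positive.

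Call $S\subseteq\omega$ *decisive* if $a\succ a'$ whenever $a_i>a_i'$ for all $i\in S$. Then $\omega$ is decisive and $\emptyset$ is not.

Suppose that a decisive set $S$ splits into sets $S_1,S_2$, neither of which is decisive. Choose patterns $\kappa^1,\kappa^2$ outside $\succ$, with $\kappa^j$ positive on $S_j$. We can realize $\kappa(a,m)=\kappa^1$ and $\kappa(m,a')=\kappa^2$, with $a>a'$ on $S$, as follows:

- On $S_1$, put $a_i$ highest and choose $m_i,a_i'$ among two lower levels.
- On $S_2$, put $a_i'$ lowest and choose $a_i,m_i$ among two higher levels.
- Elsewhere, put $m_i$ at an intermediate level and choose $a_i,a_i'$ as required.

This contradicts (15). Hence some singleton $\{i\}$ is decisive. Averaging over the rest of $\omega$ completes Step 2.

**Step 3: Induction on $d$.** We prove the theorem with a sufficiently large constant $C^*\ge1/e_0$. For $d=0$, every reward has error $\frac12$. If $\mathrm{err}(R)>e_0$, any take-the-best reward works. Otherwise, rank first by the feature $i$ and direction from Step 2.

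By (14) with $S=\{i\}$, the error of this rule on the event $x_i\ne y_i$ is at most $C\,\mathbb E[\ell(x,y)\mathbf 1\{x_i\ne y_i\}]$. We take $C^*\ge C$.

On the event $x_i=y_i$, the response function is an ordinal heuristic on $d-1$ features that does not depend on the common level. Apply the induction hypothesis to the restriction of $R$ at the level where its error is smallest. This gives a take-the-best continuation whose error on the event is at most $C^*\,\mathbb E[\ell(x,y)\mathbf 1\{x_i=y_i\}]$. Adding the two bounds proves the theorem. ∎

### A.5 Proof of Theorem 4.3

We first show item 1. Write $P=P_{[d]}$, and take $\tilde G$ from Lemma A.3. We have $I-P=\sum_iP_{[i-1]}J_i$ and $\|J_iK\|^2\le4\,\mathrm{Inf}_i(H)\le4\tau$. Hence

$$|\langle K-PK,\tilde G\rangle|\le\sum_i\|J_iK\|\,\|J_i\tilde G\|\le2k\sqrt\tau .$$

Since $|\tilde G|\le1$, it follows that

$$\langle K,G_R\rangle\le\|PK\|_1+\varepsilon+2k\sqrt\tau .\tag{16}$$

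Let $\chi_{i1},\chi_{i2}$ be the normalized antisymmetric and symmetric functions from Lemma A.2. Write $K=Q(\chi)$, where $Q$ is multilinear with zero constant term. The proof of that lemma gives $P_i\chi_{ij}=\rho_{ij}\psi_{ij}$, where $0\le\rho_{ij}\le\rho$ and $\psi_{i1},\psi_{i2}$ are orthonormal mean-zero functions of $(x_i,y_i)$. If $\rho_{i2}=0$, choose $\psi_{i2}$ to be any such function. Then $PK=Q\big((\rho_{ij}\psi_{ij})\big)$.

Fix $t$ with $\sqrt{1-2\alpha^3}<t<1$, and let $g=(g_{ij})$ be independent standard Gaussians. The function $Q(t\chi)$ is a noise average of $K$, so it takes values in $[-1,1]$. Apply the invariance principle with $\Phi$ equal to the distance to $[-1,1]$. It shows that $Q(tg)$ is within $o(1)$ in $L^1$ of its truncation $q(g)$ to $[-1,1]$. In particular, $\mathbb Eq=o(1)$.

A second application, with $\Phi=|\cdot|$, gives

$$\|PK\|_1=\mathbb E\big|Q\big((\rho_{ij}g_{ij})\big)\big|+o(1).$$

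The polynomial on the right is obtained from $Q(tg)$ by applying $N_{\rho/t}$, followed by Gaussian noise of correlation $\rho_{ij}/\rho$ in coordinate $(i,j)$. Both operators contract $L^1$. By Borell's theorem,

$$\|PK\|_1\le\|N_{\rho/t}\,q\|_1+o(1)\le\frac2\pi\arcsin(\rho/t)+o(1).$$

Insert this into (16). Choose $t$ close to 1 and then $\tau$ small, both depending only on $\varepsilon$ and $\alpha$. We obtain $\langle K,G_R\rangle\le\frac2\pi\arcsin\rho+2\varepsilon$, which is item 1.

We now show item 2. For tallying,

$$\mathrm{Inf}_i(H)\le\Pr\Big(\Big|\sum_{j\ne i}\kappa_j\Big|\le1\Big)\longrightarrow0 .$$

For the rank-sum reward, $R(x)-R(y)=\sum_iP_i\kappa_i$. The correlation between $\kappa_i$ and its projection $P_i\kappa_i$ is $\rho$. By the central limit theorem, the normalized pair $\big(\sum_i\kappa_i,\ R(x)-R(y)\big)$ converges to standard Gaussians with correlation $\rho$. Their signs differ with probability $\arccos(\rho)/\pi$. ∎
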